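# Linear Deletion Capacity for Deterministic Learners, and the Memory It Takes

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider certified removal of training examples from a convex model, given only the deleted examples and a summary whose size does not grow with the sample size $n$. Sekhari, Acharya, Kamath and Suresh showed that a deterministic learner storing $O(d^2)$ numbers supports $\Omega(n/d^{1/4})$ deletions in dimension $d$, and asked whether more is possible.

We show that a deterministic learner storing $O(d)$ examples supports $\Omega(n)$ deletions for every Lipschitz convex loss. The request may be chosen after reading the whole stored state. Under the original assumptions, we also obtain the original capacity from $O(d^{7/4})$ numbers and no examples. For deterministic learners that simulate noisy empirical risk minimization, as theirs does, both memory bounds are optimal up to logarithmic factors.

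## 1 Introduction

When users withdraw their data, the owner of a trained model must produce a new model that looks as if it had never seen that data. Retraining achieves this, but it requires keeping the training set. Sekhari et al. [1] asked how many examples can be removed using a small summary while the test loss stays low. They called this number the *deletion capacity*. For convex, Lipschitz and Hessian-Lipschitz losses, their main theorem gives capacity $\Omega(n/d^{1/4})$ by storing one Hessian and taking a noisy Newton step.

Their learner is deterministic, so their guarantee applies to a request chosen with full knowledge of the data, the model and the summary. Guarantees that average over the learner's coins can fail for adaptive requests [2]. For example, a request fixed in advance may well miss a small random subsample, but someone who reads the summary can ask to delete exactly that subsample. This leads to the following question.

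> *How many deletions can a deterministic learner support, and how much must it remember?*

**Our contributions.** Let $\rho$ be the deleted fraction, and treat the unlearning parameters as constants.

- **Linear capacity.** One model and $O(d)$ stored examples support $\Omega(n)$ deletions, with no smoothness assumption. When an example consists of $O(d)$ numbers, this fits in the $O(d^2)$ memory of [1].
- **A trade-off.** Under the assumptions of [1], it suffices to store $O(d+\rho d^2)$ numbers and $O(\rho^4d\log(1/\rho))$ examples. At the capacity of [1], we store $O(d^{7/4})$ numbers and no examples.
- **Lower bounds.** Each of these two terms is necessary, up to logarithmic factors, for deterministic learners that simulate noisy empirical risk minimization (ERM). Among such algorithms, the exponent $1/4$ cannot be improved by any polynomial memory bound that is independent of the length of an example.

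The main tool is a structural fact: the set of all models obtainable by deleting a small constant fraction of the data and retraining has Gaussian width bounded independently of $n$ and $d$.

### 1.1 Related work

Certified removal by a Newton step is due to Guo et al. [3]. Suriyakumar and Wilson [4] give a faster online update with the same $d^{1/4}$ dependence as [1]. Huang and Canonne [5] show that capacity of order $n/\sqrt d$ is tight for unlearning through differential privacy alone.

Dimension-free guarantees are known when the retained data remain available [6, 7]. In particular, Regehr, Kamath and Lowy [7] nearly determine the minimax risk for smooth strongly convex losses with unrestricted storage. Qiao et al. [8] avoid the Hessian by storing a vector for each example. Storage grows with $n$ in these three works, whereas ours does not.

The closest algorithm to ours is that of Xie, Zhang and Li [9]. They solve an estimating equation in which gradient differences are computed on a random subsample of the retained data. They analyze its statistical error for squared loss, sub-Gaussian data and a fixed request, without an unlearning certificate. Van Waerebeke et al. [10] use gradient differences anchored at the trained model for certified unlearning with access to the retained data. This control variate is familiar from SVRG [11], and we borrow it. Our additions are an error bound that holds for all requests simultaneously on every dataset, and a low-rank second-order correction.

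Memory lower bounds for other unlearning problems appear in [12, 13]. As in Radić, Singhal and Sanyal [13], we apply the same requests to many datasets and recover information from the answers. Our constructions do this within smooth convex losses and give sharp exponents in $\rho$ and $d$.

## 2 Preliminaries

Let $f:\mathbb R^d\times\mathcal Z\to\mathbb R$ be a loss and $\mathcal D$ a distribution on $\mathcal Z$. Put $F(w)=\mathbb E_{z\sim\mathcal D}f(w,z)$ and $F^*=\min_wF(w)$. Optimization is unconstrained, as in the proofs of [1].

**Assumption 1.** Each $f(\cdot,z)$ is convex and $L$-Lipschitz, and $F$ has a minimizer of norm at most $B$.

**Assumption 2.** Each $\nabla^2f(\cdot,z)$ is $M$-Lipschitz in operator norm.

### 2.1 Learning

Fix $n$, and pad shorter datasets with the zero loss. The regularized ERM of a dataset $S$ is

$$w(S)=\arg\min_w\ \frac1n\sum_{z\in S}f(w,z)+\frac\lambda2\|w\|^2 .$$

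A learner returns a model $A(S)$ and statistics $T(S)$. We call these together its *state*.

### 2.2 Unlearning

An unlearning algorithm $\bar A$ receives the state and a request $U\subseteq S$. Two laws $P,Q$ are *$(\varepsilon,\delta)$-close* if $P(W)\le e^\varepsilon Q(W)+\delta$ and $Q(W)\le e^\varepsilon P(W)+\delta$ for all events $W$.

**Definition 1** ([1], Definitions 2 and 3). A pair $(A,\bar A)$ *supports $m$ deletions* if both conditions below hold.

1. For all $S\in\mathcal Z^n$ and $U\subseteq S$ with $|U|\le m$, the laws of $\bar A(U,A(S),T(S))$ and $\bar A(\emptyset,A(S\setminus U),T(S\setminus U))$ are $(\varepsilon,\delta)$-close.
2. For every $\mathcal D$ satisfying Assumption 1,
$$\mathbb E\max_{|U|\le m}F\big(\bar A(U,A(S),T(S))\big)-F^*\le0.01 .$$

The expectation is over $S\sim\mathcal D^n$ and one draw of the algorithms' coins. The *deletion capacity* is the largest such $m$.

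Throughout, $m\ge1$, $0<\varepsilon\le1$, $0<\delta\le1/2$, and

$$\rho=\frac mn,\qquad \ell=\sqrt{\log(e/\rho)},\qquad D=\frac{d\log(2/\delta)}{\varepsilon^2}.$$

In this notation, [1, Theorem 2] gives capacity $cn/D^{1/4}$ with $O(d^2)$ numbers.

## 3 Our results

### 3.1 Deletion capacity and memory

**Theorem 1.** *Under Assumptions 1 and 2 there are $c,C>0$, depending only on $L,M,B$, such that the following holds. For every $m\le cn$, some pair with a deterministic learner supports $m$ deletions. Its state consists of $(2k+1)d$ numbers and $R$ training examples, where*

$$k=\min\{d,\lfloor C\rho D\rfloor\},\qquad R=\begin{cases}0&\text{if }\rho^4D\le c,\\ \lceil C\rho^4\ell^2D\rceil&\text{otherwise.}\end{cases}$$

*If gradients and Hessian-vector products cost $O(d)$, unlearning takes time $O(kd+(m+R)d\log(2D))$.*

For constant $\varepsilon,\delta$ and $\rho$ a small multiple of $d^{-1/4}$, the state has $O(d^{7/4})$ numbers and unlearning takes time $O(d^{7/4}+md\log d)$. For constant $\rho$, the state has $O(d)$ vectors and $O(d)$ examples. This second conclusion needs no smoothness.

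**Theorem 2.** *Under Assumption 1 alone, Theorem 1 holds with $k=0$ and with $\rho^4$ replaced by $\rho^2$. The constants depend only on $L,B$. Proximal evaluations replace gradients, and no Hessians are used.*

### 3.2 Lower bounds

Our lower bounds concern the following class of algorithms.

**Definition 2.** A pair *simulates ERM* if there are $\lambda\ge0$ and $\sigma>0$ such that, for every $S\in\mathcal Z^n$ and every request of size $m$, its output is $(\varepsilon,\delta)$-close to $\mathcal N(w(S\setminus U),\sigma^2I)$.

The algorithms of [1] and of Theorem 1 belong to this class. So does that of Theorem 2 when the loss is smooth and the smoothing step is omitted. The definition places no restriction on the form of the state or on running time.

**Theorem 3.** *There are absolute constants $c,C>0$ such that the following holds. Let $\varepsilon=1$, $\delta=0.01$, $n\ge8d$ and $\rho\le0.01$. Consider pairs that simulate ERM, support $m$ deletions and have a state of $s$ bits.*

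*(a) If $\rho^2d\ge C$, there is a loss satisfying Assumptions 1 and 2, with $L,M,B=O(1)$, for which every such pair with a deterministic learner has*
$$s\ge c\rho d^2 .$$

*(b) Let $p\in\{1,2\}$, $b\ge C\log d$ and $R_0:=\rho^{2p}d/\log^p(bd)\ge C$. There is a loss on $\mathcal Z=\{0,1\}^b$ satisfying Assumption 1, with $L,B=O(1)$ and an $O(1)$-Lipschitz $p$-th derivative, for which every such pair has*
$$s\ge c\,bR_0 .$$
*This part also holds for randomized learners.*

Part (a) shows that $d^{7/4}$ is the right order of memory at the capacity of [1]. Part (b) shows that, up to logarithmic factors, no encoding is shorter than the examples stored in Theorems 1 and 2. For instance, linear capacity with $d$-bit examples needs $\Omega(d^2/\log^2d)$ bits.

Taking $p=2$ and $b=d^a$, for an integer $a\ge1$, shows that $d^a$ bits cannot support $C_an\sqrt{\log d}/d^{1/4}$ deletions for all losses in the class. This answers the tightness question of [1] for algorithms that simulate ERM. The exponent $1/4$ is optimal for polynomial memory and examples of unrestricted length, and the dependence on $d$ disappears once $O(d)$ examples fit in memory.

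## 4 Unlearning algorithms

In this section the losses $f_i=f(\cdot,z_i)$ are convex, $L$-Lipschitz and $\beta$-smooth. Appendix B reduces both upper bounds to this case. We identify $U$ with its set of indices and put

$$\lambda=\frac1{200B^2},\qquad \sigma=\frac1{400L\sqrt d},\qquad \eta=\frac1{800L\sqrt D},\qquad r=\frac{\rho L}\lambda .$$

We assume $\rho\beta\le\lambda/2$. Write

$$G=\frac1n\sum_if_i+\frac\lambda2\|\cdot\|^2,\qquad \hat w=w(S),\qquad w_U=w(S\setminus U),\qquad H=\nabla^2G(\hat w).$$

For a list $I\in[n]^R$, let $G_I=\frac1R\sum_{i\in I}f_i+\frac\lambda2\|\cdot\|^2$. An average over the empty list is zero.

**Learning algorithm.** Let $P\in\mathbb R^{d\times k}$ hold the top $k$ orthonormal eigenvectors of

$$\Sigma=\frac1n\sum_i\nabla f_i(\hat w)\nabla f_i(\hat w)^\top .$$

The learner returns $\hat w$. It stores $P$, $H^{-1}P$ and the examples indexed by $I$, where $I$ is the lexicographically first list minimizing

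$$\mathcal E(I)=\max_{|U|\le m}\|\nabla\widetilde G_U(w_U)\|$$

and $\widetilde G_U$ is defined below.

**Unlearning algorithm.**

> **Algorithm 1.** Input: the request $U$ and the state.
>
> 1. Compute $g_U=\frac1n\sum_{i\in U}\nabla f_i(\hat w)$ and $u=(H^{-1}P)P^\top g_U$.
> 2. Form the surrogate objective
> $$\widetilde G_U(w)=G_I(w)-\frac1n\sum_{i\in U}f_i(w)+\big\langle PP^\top g_U-\nabla G_I(\hat w)-\nabla^2G_I(\hat w)u,\ w\big\rangle .$$
> 3. Run gradient descent from $\hat w$ to obtain $\bar w$ within $\eta/4$ of its minimizer.
> 4. Return $\bar w+\nu$, where $\nu\sim\mathcal N(0,\sigma^2I_d)$.

When $k=0$, all terms involving $P$ or a Hessian are omitted. The surrogate is $\lambda/2$-strongly convex and $(\lambda+\beta)$-smooth, because the subtracted sum is convex and $\rho\beta$-smooth.

The list represents the *original* dataset, and the request is subtracted in full. A request that names the stored examples therefore causes no difficulty. What we need is one list that is accurate at all of the exponentially many points $w_U$. This is possible because those points form a set of small Gaussian width, where

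$$\operatorname{gw}(K)=\mathbb E_{g\sim\mathcal N(0,I_d)}\max_{x\in K}\langle g,x\rangle .$$

**Lemma 1.** *The set $V=\{w_U-\hat w:|U|\le m\}$ lies in the ball of radius $r$, and $\operatorname{gw}(V)\le4r\ell$.*

In comparison, the ball itself has width about $r\sqrt d$. The lemma yields an error bound with no dependence on $d$.

**Lemma 2.** *Let $\gamma_R=\min\{1,\ell/\sqrt R\}$, with $\gamma_0=1$.*

*(a) If $k=0$, then $\min_I\mathcal E(I)=O(\rho\gamma_R)$.*

*(b) Under Assumption 2, $\min_I\mathcal E(I)=O\big(\rho^2\gamma_R+\mathbf 1_{k<d}\sqrt{\rho/(k+1)}\big)$.*

*The constants depend only on $L,\beta,\lambda$ and, in (b), on $M$.*

Both lemmas are proved in Appendix C.

**Memory.** The stored numbers are bounded. They enter the surrogate only through its linear term, which is Lipschitz in them. Rounding each to $O(\log(2D))$ bits therefore moves the surrogate's minimizer by at most $\eta/8$, which the proof below allows. As in [1], the certificate concerns the released model and not the stored state.

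**Computation.** When $R=0$, learning needs only ERM and linear algebra. When $R>0$, the deterministic choice of $I$ uses exhaustive search. An efficient alternative is to draw $I$ uniformly, with $\ell^2$ replaced by $\ell^2+\log(1/\zeta)$ in the formula for $R$. With probability at least $1-\zeta$, this list certifies all requests simultaneously (Appendix C.2). Thus it too may be revealed before the request is chosen.

## 5 Conclusion

A deterministic learner can support the deletion of a constant fraction of its data with memory independent of $n$, for every Lipschitz convex loss. For smooth losses and algorithms that simulate ERM, each term in our memory bounds is necessary up to logarithmic factors. We have not proved these lower bounds for other reference distributions. It also remains open whether the list in Algorithm 1 can be chosen deterministically in polynomial time.

## A Additional notation and standard facts

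For vectors or matrices $a_1,\dots,a_n$, write

$$\Delta[a_i]=\frac1R\sum_{i\in I}a_i-\frac1n\sum_{i=1}^na_i .$$

We use the following published results. All index sets are finite.

**(F1) Sudakov–Fernique** [14, §7.2]. If $\|x_t-x_{t'}\|\le\kappa\|y_t-y_{t'}\|$ for all $t,t'$, then $\operatorname{gw}(\{x_t\})\le\kappa\operatorname{gw}(\{y_t\})$.

**(F2) Talagrand's comparison theorem** [15, §2.4]. Let $(X_x)_{x\in K}$ be a real process with $K\subset\mathbb R^d$. Suppose that, for all $x\ne x'$ and $t>0$,
$$\Pr(|X_x-X_{x'}|\ge t)\le2\exp\big(-t^2/(\kappa^2\|x-x'\|^2)\big).$$
Then $\mathbb E\max_{x,x'}|X_x-X_{x'}|\le C\kappa\operatorname{gw}(K)$ for an absolute constant $C$.

**(F3) Hoeffding's inequality in Hilbert space** [16]. Independent centered vectors $X_1,\dots,X_R$ of norm at most $a$ satisfy $\Pr(\|\frac1R\sum_jX_j\|\ge t)\le2e^{-Rt^2/(2a^2)}$.

**(F4) Gaussian mechanism** [17, Theorem A.1]. If $\|x-y\|\le\sigma\varepsilon/(2\sqrt{\log(2/\delta)})$, then $\mathcal N(x,\sigma^2I_d)$ and $\mathcal N(y,\sigma^2I_d)$ are $(\varepsilon,\delta)$-close. For the parameters of Section 4, this distance equals $\eta$.

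**(F5) Regularized ERM** [18, Corollary 13.8]. For convex $L$-Lipschitz losses and any $w$,
$$\mathbb EF(w(S))\le F(w)+\frac\lambda2\|w\|^2+\frac{4L^2}{\lambda n}.$$

## B Missing proofs from Section 3

### B.1 Proof of Theorem 1

Expanding the gradient along a segment of length $t$ gives $\|\nabla^2f_i\|\le2L/t+Mt/2$ for every $t>0$. The losses are therefore $\beta$-smooth with $\beta=2\sqrt{LM}$. Take $c$ small enough that $\rho\le c$ implies $\rho\beta\le\lambda/2$ and $5\rho L^2/\lambda\le1/400$.

For $c$ small and $C$ large, Lemma 2(b) and the stated choices of $k,R$ give $\mathcal E(I)\le\lambda\eta/8$. By strong convexity, the minimizer of $\widetilde G_U$ is within $2\mathcal E(I)/\lambda\le\eta/4$ of $w_U$. Hence, for every dataset and every request,

$$\|\bar w-w_U\|\le\eta/2. \tag{1}$$

**Unlearning guarantee.** On the empty request, the surrogate's gradient vanishes at the stored model, so gradient descent does not move. The reference output in Definition 1 is thus $\mathcal N(w_U,\sigma^2I_d)$. Now apply (1) and (F4).

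**Risk.** By Lemma 1 and (1), every request satisfies $\|\bar w+\nu-\hat w\|\le r+\eta+\|\nu\|$. Using (F5), $1/n\le\rho$ and $D\ge1$,

$$\mathbb E\max_UF(\bar w+\nu)-F^*\le\frac{\lambda B^2}2+\frac{5\rho L^2}\lambda+L\eta+L\sigma\sqrt d\le\frac7{800}. \tag{2}$$

**Time.** The surrogate has bounded condition number, and $\hat w$ is within $r+\eta$ of its minimizer. So $O(\log(2D))$ iterations suffice, each using at most $m+R$ gradients. Forming the linear term additionally takes $R$ Hessian-vector products and $O(kd)$ operations. ∎

### B.2 Proof of Theorem 2

Set $\beta=400L^2$ and run the algorithm with $k=0$ on the Moreau envelope

$$f^\beta(w,z)=\min_x\Big\{f(x,z)+\frac\beta2\|x-w\|^2\Big\}.$$

The envelope is convex, $L$-Lipschitz and $\beta$-smooth. Its gradient takes one proximal evaluation, and

$$f^\beta\le f\le f^\beta+\frac{L^2}{2\beta}=f^\beta+\frac1{800}.$$

Lemma 2(a) gives (1), and hence the unlearning guarantee and the time bound. Apply (F5) to $f^\beta$, taking as comparator a minimizer of the original $F$ of norm at most $B$. The bound (2) increases by at most $1/800$, to $0.01$. ∎

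### B.3 Proof of Theorem 3

**The common construction.** Let $h(w)=h_0(\|w\|)$, where $h_0$ is smooth, $0\le h_0''\le1$, $h_0(x)=x^2/2$ on $[0,2]$, and $h_0$ is affine on $[3,\infty)$. Fix a smooth function $\chi$ equal to $1$ on $[0,0.3]$ and to $0$ on $[0.37,\infty)$. The first three derivatives of $h$ and of $\chi(\|\cdot\|)$ have operator norms bounded by absolute constants.

Given an integer $t\ge1$, put $J=\lceil t/\rho\rceil$. Our choices below ensure $J<d$. There are three kinds of examples:

- a *null* example has loss $h$;
- a *pointer* has loss $h(w)-\langle a,w\rangle$, where $a\in\{\pm e_j/2:j\le J\}$;
- a *table* has loss $h+\phi$, where $\phi$ is supported in the ball of radius $2$ and $\|\nabla\phi\|,\|\nabla^2\phi\|\le1/2$.

These losses are convex and $4$-Lipschitz, and every mixture of them has a minimizer of norm at most $1/2$.

Each dataset contains, in fixed positions, $m$ null examples and $\alpha n=\lfloor n/(8J)\rfloor$ copies of each pointer. It also contains at most $n/2$ tables. The remaining positions are null.

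A request deletes all copies of $t$ pointers on distinct axes, together with enough null examples to have size exactly $m$. The same requests are available for all these datasets. On the ball of radius $2$, the retained objective is

$$\frac\Lambda2\|w\|^2-\langle\mu,w\rangle+\frac1n\sum_{\text{tables}}\phi(w),\qquad \Lambda=1-\rho+\lambda. \tag{3}$$

Here $\mu$ can be any vector with exactly $t$ nonzero entries, all among the first $J$ coordinates and equal to $\pm\alpha/2$. Its norm $\tau=\alpha\sqrt t/2$ satisfies

$$\frac{\rho}{64\sqrt t}\le\tau\le\frac{\rho}{16\sqrt t}. \tag{4}$$

The retained objective is convex everywhere and strongly convex in the ball. So a stationary point of (3) inside the ball is its unique global minimizer.

**Accuracy bounds $\sigma$ and $\lambda$.** By Definition 2, an event of output probability at least $1/2$ has reference probability at least

$$0.49/e>0.18>\Pr(\mathcal N(0,1)\ge1). \tag{5}$$

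Let $\mathcal D$ be the point mass on the pointer $e_1/2$. By Markov's inequality, the output has excess risk at most $0.02$ with probability at least $1/2$. In that event it lies within $0.2$ of $e_1/2$.

The reference Gaussian gives this ball mass at most $(0.04e/(\sigma^2d))^{d/2}$, by bounding its density and the volume of the ball. Thus (5) forces $\sigma\le d^{-1/2}$.

The first coordinate of the reference mean is $(1-\rho)/(2\Lambda)$. Applying (5) to the event $\{w_1\ge0.3\}$ shows that this is at least $0.3-\sigma\ge1/4$, since the hypotheses imply $d\ge400$. Therefore

$$\sigma\le d^{-1/2},\qquad 0.99\le\Lambda\le2. \tag{6}$$

**Part (a).** Take $t=\lfloor c_1\rho^2d\rfloor$ for a small constant $c_1$. For $C$ large, $t\ge1$ and $c_1\rho d/2\le J\le d/2$. Write $w=(x,y)\in\mathbb R^J\times\mathbb R^{d-J}$, and regard $\mu$ as a vector in $\mathbb R^J$.

At least half of the $(d-J)\times J$ matrices with entries $\pm d^{-1/2}$ have operator norm at most an absolute constant $C_1$ [14, Theorem 4.4.5]. By Hoeffding's inequality, a Hamming ball of relative radius $1/4$ contains at most an $e^{-(d-J)J/8}$ fraction of all the matrices. Greedy selection therefore gives a family $\mathcal Y$ of $2^{\Omega(dJ)}$ matrices with

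$$\|Y\|\le C_1,\qquad \|Y-Y'\|_F^2\ge J/2\quad\text{for }Y\ne Y'.$$

Define $\phi_Y(w)=\theta\chi(\|w\|)\,y^\top Yx$. For a small absolute constant $\theta\le1/C_1$, these are valid tables with bounded third derivatives. Let $S_Y$ contain $\lfloor n/2\rfloor$ copies of this table, and put $\kappa=\theta\lfloor n/2\rfloor/n\in[\theta/3,\theta/2]$.

The solution of

$$\Lambda x+\kappa Y^\top y=\mu,\qquad \Lambda y+\kappa Yx=0$$

has norm at most $\tau/0.49<0.3$, so it is the minimizer of (3). It satisfies $x=K\mu$, where

$$K=(\Lambda I_J-\kappa^2Y^\top Y/\Lambda)^{-1}\succeq I_J/2 .$$

Suppose that $Y\neq Y'$ give the same state. Then each request produces the same output law on $S_Y$ and $S_{Y'}$. One of the two halfspaces bisecting the corresponding minimizers $(x,y)$ and $(x',y')$ has output probability at least $1/2$. By (5), the minimizers are within $2\sigma$ of each other. Hence

$$\kappa\|(Y-Y')K\mu\|=\|\Lambda(y'-y)+\kappa Y'(x'-x)\|\le5\sigma .$$

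For a uniformly random admissible $\mu$, we have $\mathbb E\mu\mu^\top=\tau^2I_J/J$. Squaring and averaging gives

$$\frac{\kappa^2\tau^2}8\le\frac{\kappa^2\tau^2}J\|(Y-Y')K\|_F^2\le\frac{25}d .$$

But (4) gives $\tau^2\ge1/(64^2c_1d)$, a contradiction for small $c_1$. All the states are therefore distinct, and $s\ge\log_2|\mathcal Y|=\Omega(\rho d^2)$.

**Part (b).** We use the following packing bound twice. For even $q\le Q$, there are at least $(Q/(8eq))^{q/2}$ subsets of $[Q]$ of size $q$ with pairwise intersections at most $q/2$. Indeed, there are at least $(Q/q)^q$ subsets, and each greedy choice excludes at most $\binom q{q/2}\binom Q{q/2}\le(8eQ/q)^{q/2}$ of them.

Let $t$ be the least even integer with $N:=2^t\ge200bd$. Let $R$ be the largest even integer at most $c_2R_0$, for a small constant $c_2$. Then $t=O(\log(bd))$. For $C$ large, the hypothesis $R_0\ge C$ gives $2\le R\le d$ and $J<d$.

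*The tables.* Since $J/(8et)\ge4$, the packing bound gives $N$ subsets of $[J]$ of size $t$. Their normalized indicator vectors $\xi_1,\dots,\xi_N$ have pairwise distance at least $1$. For $y\in\{\pm1\}^N$, define

$$\phi_y(w)=\theta\tau^p\,w_d\sum_{j=1}^Ny_j\,\chi\Big(\Big\|\frac w\tau-\frac34\xi_j\Big\|\Big).$$

The summands have disjoint supports, so $\|\nabla^q\phi_y\|=O(\theta\tau^{p+1-q})$ for $q\le3$. For a small absolute constant $\theta\le0.03$, this is a valid table whose $p$-th derivative is $O(1)$-Lipschitz.

Put $Q=2^{b-1}$. Since $b\ge C\log d$, the packing bound gives a family $\mathcal G$ of at least $2^{bR/4}$ subsets of $[Q]$ of size $R$, with pairwise symmetric differences at least $R$. Draw $y^{(1)},\dots,y^{(Q)}$ independently and uniformly from $\{\pm1\}^N$, and put $y(\Gamma)=\sum_{i\in\Gamma}y^{(i)}$.

For distinct $\Gamma,\Gamma'\in\mathcal G$, each coordinate of $y(\Gamma)-y(\Gamma')$ is a sum of at least $R$ independent signs. By the Paley–Zygmund inequality,

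$$|y_j(\Gamma)-y_j(\Gamma')|\ge\sqrt R/2 \tag{7}$$

holds with probability at least $3/16$, independently over $j$. By Hoeffding's inequality, it holds for fewer than $N/8$ indices with probability at most $e^{-N/128}$. There are at most $2^{2bR}$ pairs, and $N\ge200bR$. We can therefore fix the sign vectors so that every pair satisfies (7) on at least $N/8$ indices.

The $Q$ resulting tables, the $2J$ pointers and the null example can all be named by $b$-bit strings. Unused strings denote null examples.

*The retrained models.* Let $S_\Gamma$ contain $\alpha'n=\lfloor n/(2R)\rfloor$ copies of each table indexed by $\Gamma$, so that $1/(4R)\le\alpha'\le1/(2R)$. For the request with $\mu=\tau\xi_j$, the minimizer of (3) is

$$w^{\Gamma,j}=\frac1\Lambda\big(\tau\xi_j-\theta\tau^p\alpha'y_j(\Gamma)\,e_d\big).$$

To check this, note that (6) gives $\|w^{\Gamma,j}/\tau-\frac34\xi_j\|\le0.261+\theta<0.3$. Near this point the table term of (3) is the linear function $\theta\tau^p\alpha'y_j(\Gamma)w_d$, so the point is stationary.

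Whenever (7) holds, the last coordinates of $w^{\Gamma,j}$ and $w^{\Gamma',j}$ differ by at least $\theta\tau^p/(16\sqrt R)$. By (4), $\tau^{2p}d=\Omega(R_0)$. For small $c_2$, this difference therefore exceeds $8/\sqrt d\ge8\sigma$.

*Decoding.* Given the state of $S_\Gamma$, run the unlearning algorithm separately on each of the $N$ requests. The last coordinate of the $j$-th answer misses $w^{\Gamma,j}_d$ by more than $4\sigma$ with probability at most

$$e\Pr(|\mathcal N(0,1)|>4)+0.01\le0.02 .$$

By Markov's inequality, with probability at least $1/2$ at most $0.04N$ answers miss. Since $0.08<1/8$, no other member of $\mathcal G$ then agrees with the answers to this extent.

Thus an $s$-bit state identifies a uniformly random $\Gamma\in\mathcal G$ with probability at least $1/2$. This requires $2^s\ge|\mathcal G|/2$, so $s\ge bR/4-1=\Omega(bR_0)$. ∎

## C Missing details from Section 4

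### C.1 Proof of Lemma 1

**Lemma 3.** *Let $K_1,\dots,K_n$ be finite nonempty subsets of the ball of radius $a$, each of Gaussian width at most $W$. Then*

$$\operatorname{gw}\Big(\Big\{\frac1n\sum_{i\in U}x_i:\ |U|\le m,\ x_i\in K_i\Big\}\Big)\le\rho(W+2a\ell).$$

**Proof.** The variable $Y_i=\max_{x\in K_i}\langle g,x\rangle$ is $a$-Lipschitz in $g$ and has mean at most $W$. Gaussian concentration gives $\Pr(Y_i>W+at)\le e^{-t^2/2}$. With $t_0=\sqrt2\,\ell$,

$$\max_{|U|\le m}\frac1n\sum_{i\in U}Y_i\le\rho(W+at_0)+\frac1n\sum_{i=1}^n(Y_i-W-at_0)_+ .$$

Each positive part has mean at most $a\int_{t_0}^\infty e^{-t^2/2}\,dt\le a\rho/e$. The claim follows from $\ell\ge1$ and $\sqrt2+1/e<2$. ∎

**Proof of Lemma 1.** Put $v_U=w_U-\hat w$. The optimality of $w_U$ says that

$$\nabla G(w_U)=\frac1n\sum_{i\in U}\nabla f_i(w_U)=:p_U. \tag{8}$$

Strong convexity of $G$ gives $\lambda\|v_U-v_{U'}\|\le\|p_U-p_{U'}\|$. Taking $U'=\emptyset$ yields $\|v_U\|\le r$, and (F1) yields $\lambda\operatorname{gw}(V)\le\operatorname{gw}(\{p_U\})$.

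The set $K_i=\{\nabla f_i(\hat w+v):v\in V\}$ lies in the ball of radius $L$. By (F1), its width is at most $\beta\operatorname{gw}(V)$. Lemma 3 and (8) now give

$$\lambda\operatorname{gw}(V)\le\rho\beta\operatorname{gw}(V)+2\rho L\ell .$$

Since $V$ is finite and $\rho\beta\le\lambda/2$, rearranging proves $\operatorname{gw}(V)\le4r\ell$. ∎

### C.2 Proof of Lemma 2

**Lemma 4.** *Let $K\subset\mathbb R^d$ be finite and contain $0$. Let $\varphi_1,\dots,\varphi_n:K\to\mathbb R^d$ be $\kappa$-Lipschitz and vanish at $0$. If $R\ge1$ and $I$ is uniform on $[n]^R$, then*

$$\mathbb E\max_{x\in K}\|\Delta[\varphi_i(x)]\|=O\big(\kappa\operatorname{gw}(K)/\sqrt R\big).$$

**Proof.** Put $X_x=\|\Delta[\varphi_i(x)]\|$. Then $X_0=0$ and

$$|X_x-X_{x'}|\le\|\Delta[\varphi_i(x)-\varphi_i(x')]\| .$$

The vector on the right is an average of $R$ independent centered vectors of norm at most $2\kappa\|x-x'\|$. Apply (F3) and then (F2). ∎

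**Proof of Lemma 2.** Write $H_i=\nabla^2f_i(\hat w)$. Using (8), $\nabla G(\hat w)=0$ and $Hu=PP^\top g_U$, we obtain

$$\nabla\widetilde G_U(w_U)=\Delta\big[\nabla f_i(\hat w+v_U)-\nabla f_i(\hat w)-H_iu\big]. \tag{9}$$

**Part (a).** When $k=0$, the Hessian term in (9) is absent, and the norm of (9) is at most $2\beta r$ for every list. For $R\ge1$, Lemmas 1 and 4 also give $\mathbb E\,\mathcal E(I)=O(\beta r\ell/\sqrt R)$. Since $r=O(\rho)$, the claim follows.

**Part (b).** Define

$$\psi_i(v)=\nabla f_i(\hat w+v)-\nabla f_i(\hat w)-H_iv,\qquad \bar\psi=\frac1n\sum_i\psi_i,\qquad q_U=v_U-H^{-1}g_U .$$

The maps $\psi_i$ and $\bar\psi$ vanish at $0$ and are $Mr$-Lipschitz on the ball of radius $r$. Equation (9) becomes

$$\nabla\widetilde G_U(w_U)=\Delta[\psi_i(v_U)]+\Delta[H_iq_U]+\Delta[H_i]\,H^{-1}(I_d-PP^\top)g_U. \tag{10}$$

We bound the three terms uniformly in $U$.

*First term.* Its norm is always at most $2Mr^2$. For a random list with $R\ge1$, Lemmas 1 and 4 bound its expected maximum by $O(Mr^2\ell/\sqrt R)$.

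*Second term.* Since $\nabla G(\hat w+v)=Hv+\bar\psi(v)$, equation (8) gives

$$Hq_U=\frac1n\sum_{i\in U}\big(\nabla f_i(\hat w+v_U)-\nabla f_i(\hat w)\big)-\bar\psi(v_U).$$

Hence $\|q_U\|\le(\rho\beta r+Mr^2)/\lambda=O(\rho^2)$.

The sets $\{\nabla f_i(\hat w+v)-\nabla f_i(\hat w):v\in V\}$ lie in the ball of radius $\beta r$ and have width at most $4\beta r\ell$. Width is subadditive under sums of sets, so Lemma 3 and (F1) give

$$\operatorname{gw}(\{q_U\})\le\frac{6\rho\beta r\ell+4Mr^2\ell}\lambda=O(\rho^2\ell).$$

The second term of (10) is therefore always $O(\rho^2)$. Since $q_\emptyset=0$, Lemma 4 applies to the maps $q\mapsto H_iq$ and bounds its expected maximum by $O(\rho^2\ell/\sqrt R)$.

*Third term.* It vanishes if $k=d$. Otherwise, let $x$ be a unit vector orthogonal to the columns of $P$. By Cauchy–Schwarz and $\operatorname{tr}\Sigma\le L^2$,

$$\langle x,g_U\rangle^2\le\rho\,x^\top\Sigma x\le\frac{\rho L^2}{k+1}.$$

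Also $\|\Delta[H_i]\|\le\beta$, because $0\preceq H_i\preceq\beta I_d$. So the third term has norm at most $(\beta L/\lambda)\sqrt{\rho/(k+1)}$ for every list.

Adding the three bounds proves (b), since the minimum over lists is at most the average. ∎

Finally, we justify the random choice of list in Section 4. Changing one index changes the maximum norm of the sum of the first two terms of (10) by $O(\rho^2/R)$. By McDiarmid's inequality, with probability at least $1-\zeta$ this maximum is

$$O\Big(\rho^2\sqrt{(\ell^2+\log(1/\zeta))/R}\Big).$$

The same argument applies in part (a), with $\rho$ in place of $\rho^2$. On this event, (1) holds for all requests at once.
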